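# One Threshold, Many Releases: On the Price of Privacy in a Dynamic Universe

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Thresholding lets a curator publish the keys of a histogram whose universe is not known in advance. Wu, Wu, Zeng and Naughton gave a threshold that suffices for one differentially private release. An evolving data set, however, is released many times. In this paper we determine the optimal threshold for $n$ online releases in two settings. (1) For queries of $\ell_1$ sensitivity $\Delta$, a threshold of $\frac{\Delta}{\varepsilon}\ln\big(n(1+\frac{e^\varepsilon-1}{2\delta})\big)$ suffices to publish a key with probability $1/2$. For small $\delta$, no mechanism improves on this by more than an *additive* $(1+o(1))\Delta$. (2) When each individual adds one to at most $\Delta$ distinct keys, we find the optimal threshold for sure publication up to a factor $1+o(1)$, over a wide range of parameters. One formula covers all regimes, from $\Delta\ln n/\varepsilon$ for small $\Delta$ to $2\sqrt{\Delta\ln(1/\delta)\ln n}/\varepsilon$ for large $\Delta$. The same mechanism attains both bounds, and the lower bounds allow arbitrary correlation between keys.

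## 1. INTRODUCTION

When the universe of a data set can grow, the appearance of a new key may reveal the individual who contributed it. Wu et al. [17] showed that some suppression is then unavoidable. Their main result (Theorem 5 of [17]) concerns an integral query of $\ell_1$ sensitivity $\Delta$. For a constant $\nu>0$ and small $\delta$, it states that geometric noise followed by the threshold

$$\Delta\big(1+(1+\nu)\ln(\Delta/\delta)/\varepsilon\big)\tag{1}$$

is $(\varepsilon,\delta)$-differentially private. This protects one release. Since the motivation is data that are published repeatedly, it is natural to ask what threshold $n$ releases require.

Write $k=\ln n$ and $L=\ln(1/\delta)$. We consider two settings.

**Bounded Total Contribution.** Here one individual changes the updates by at most $\Delta$ in $\ell_1$ norm. For $n=1$ this is the setting of [17]. Running the sparse vector technique [10] on each key gives a threshold of $O(\Delta\ln(n\Delta/\delta)/\varepsilon)$. Cohen et al. [3] proved a lower bound of $\Omega(\ln n)$ for $\Delta=1$ and constant $\varepsilon$. These results leave the leading constant open.

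**Set-Valued Contributions.** Here one individual adds one to each of at most $\Delta$ distinct keys, as in streaming key selection [1, 18]. The best threshold that we know how to obtain from published results is $O(\min\{\Delta,\sqrt{\Delta L}\}\ln(n\Delta/\delta)/\varepsilon)$. It comes from the sparse vector technique and composition.

Our results are as follows. In the first setting, the threshold

$$\frac{\Delta}{\varepsilon}\Big(\ln n+\ln\Big(1+\frac{e^\varepsilon-1}{2\delta}\Big)\Big)\tag{2}$$

suffices for all parameter values, even for real-valued queries with deletions (Theorem 2). For small $\delta$ it is optimal up to an additive $(1+o(1))\Delta$ (Theorem 1). At $n=1$ it is below (1) and reduces to the known truncated Laplace bound [5, 11]. Repeated release therefore costs $(\Delta/\varepsilon)\ln n$, up to about one individual's contribution.

For the second setting, let $H(\gamma)=\int_0^\gamma (e^v-1-v)\,dv/v$ and

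$$F=\min_{\gamma>0}\frac{\big(\sqrt{Lk}+\sqrt{\Delta H(\gamma)}\big)^2}{\gamma},\qquad G=\min\{\Delta k,\;F\}.\tag{3}$$

We prove that the optimal threshold is $(1+o(1))G/\varepsilon$ (Theorems 3 and 4). This holds, for example, whenever $\varepsilon$ is fixed, $\delta=n^{-\Theta(1)}$ and $\ln\ln n\ll\Delta\le n^{o(1)}$. It beats the sparse vector bound by an unbounded factor as soon as $\Delta\gg L/\ln k$.

Section 2 collects background. Sections 3 and 4 treat the two settings, and Section 5 examines the size of the thresholds. We discuss related work in Section 6 and conclude in Section 7. Proofs are in the appendix.

## 2. PRELIMINARIES

For probability measures $P',P$, let $D_\varepsilon(P',P)=\sup_S\big(P'(S)-e^\varepsilon P(S)\big)$. This is the mass of the positive part of $P'-e^\varepsilon P$. A mechanism is $(\varepsilon,\delta)$-differentially private if $D_\varepsilon(P',P)\le\delta$ for its output laws on every ordered pair of neighboring inputs. Throughout, we put

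$$\rho=\delta/(e^\varepsilon-1).$$

Rearranging the definition gives a form that is convenient for chaining.

**FACT 1.** *$D_\varepsilon(P',P)\le\delta$ if and only if $P'(S)+\rho\le e^\varepsilon(P(S)+\rho)$ for all $S$.*

We use the convex functions $h(v)=e^v-1-v$ and $h^*(\phi)=(1+\phi)\ln(1+\phi)-\phi$. The series $h(\gamma)=\sum_{j\ge2}\gamma^j/j!$ and $H(\gamma)=\sum_{j\ge2}\gamma^j/(j\cdot j!)$ give the following.

**FACT 2.** *For $\gamma>0$ we have $\gamma^2/4\le H\le h/2$, and $h-H$ is increasing. Moreover, $H/h\to0$ as $\gamma\to\infty$.*

Finally, the reciprocal of a Stieltjes function is a complete Bernstein function. We need one special case.

**FACT 3** ([16], Theorems 6.2 and 7.3). *Let $S(\lambda)=\sum_{j\ge1}w_j/(\lambda+j)$, where the $w_j$ are positive and summable. There is a measure $\zeta$ on $(0,\infty)$ with $\int\zeta(d\beta)/(1+\beta)<\infty$ such that, for $\lambda>0$,*

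$$\frac1{S(\lambda)}=\frac1{S(0)}+\frac{\lambda}{\sum_j w_j}+\lambda\int\frac{\zeta(d\beta)}{\lambda+\beta}.$$

## 3. BOUNDED TOTAL CONTRIBUTION

### 3.1 The Model and a Negative Result

There are infinitely many possible keys. The query assigns to key $i$ a *history* $x_i=(x_i(1),\dots,x_i(n))\in[0,\infty)^n$, with the convention $x_i(0)=0$. Only finitely many histories are nonzero. The histories are the input of the mechanism. They are fixed in advance and revealed one time step at a time.

**DEFINITION 1 (ADMISSION MECHANISM).** *A mechanism gives each key an admission time in $[n]\cup\{\infty\}$, possibly with further output. We require that:*

*(1) the law of the output through time $t$ depends only on the input through time $t$;*

*(2) no key is admitted before its value has been positive.*

*The mechanism is $(T,p)$-complete if, whenever $x_i(t)\ge T$, it admits key $i$ by time $t$ with probability at least $p$.*

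In this section, $x$ and $x'$ are neighbors if $d=x'-x$ satisfies $\sum_{i,t}|d_i(t)-d_i(t-1)|\le\Delta$. Privacy refers to all $n$ releases together. A noisy threshold such as (1) corresponds to $p\approx1/2$.

Let $M=1+1/(2\rho)$ and

$$T_p=\frac\Delta\varepsilon\ln(nu_p),\qquad u_p=\begin{cases}1+p/\rho,&p\le1/2,\\ \rho M^2/(1-p+\rho),&p\ge1/2.\end{cases}$$

Thus $T_{1/2}$ is (2), and $T_1$ is finite.

**THEOREM 1.** *Fix $\varepsilon>0$ and $p\in(0,1]$, and let $\delta\ln^4(2n)\to0$. Every $(\varepsilon,\delta)$-differentially private, $(T,p)$-complete mechanism has*

$$T\ge T_p-(2+o(1))\Delta.$$

*For $p\le1/2$, the constant $2$ can be replaced by $1$. Both bounds hold already for one key whose history is nondecreasing and takes values in $\Delta\mathbb N$.*

### 3.2 Smoothed Thresholding Mechanism

We cannot simply compare a key's value with one random threshold. The admission time would then be the arrival time of some individual. Instead, we compare the threshold with a smoothed value, which keeps rising even when nobody arrives.

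**DEFINITION 2 (SMOOTHED THRESHOLDING).** *Let $\omega>0$ and let $f$ be a density on $(0,\infty)$. Treat each key, with history $x$, independently.*

*(1)* Smoothing: *for $g\ge0$ put*

$$W(t,g)=\frac1n\Big(\sum_{j=1}^{t-1}e^{\omega x(j)}+e^{\omega(x(t)-g)}\Big).$$

*(2)* Thresholding: *draw $\theta\sim f$ once. Admit the key at the first $t$ with $W(t,0)\ge e^{\omega\theta}$, and publish the gap $g$ that solves $W(t,g)=e^{\omega\theta}$.*

A key that has not yet appeared has $W\le1$. It is therefore not admitted, and it needs no storage. Since $W(t,0)\ge e^{\omega x(t)}/n$,

$$x(t)\ge\theta+k/\omega\quad\text{implies admission by time }t.\tag{4}$$

In this section we take $\omega=\varepsilon/\Delta$ and give $U=e^{\omega\theta}$ the density

$$r(u)=\rho\min\{1,M^2/u^2\}\quad\text{on }[1,M^2].$$

Equivalently, $\theta$ has a truncated Laplace distribution.

Informally, an added contribution has two effects on the output density. It makes $W$ grow faster, which raises the density. It also makes $W$ larger, which lowers the density. The effects have opposite signs, so the privacy budget need not be split between them.

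**LEMMA 1.** *Let $P,P'$ be the output laws for one key with histories $x$ and $x+d$, where $d$ is nonnegative and nondecreasing. For every event $S$,*

$$e^{-\omega d(n)}\le\frac{P'(S)+\rho}{P(S)+\rho}\le e^{\omega d(n)}.$$

Chaining this lemma gives the main result of the section.

**THEOREM 2.** *For all $\varepsilon,\Delta>0$, $\delta\in(0,1)$ and $n\ge1$, the mechanism above is $(\varepsilon,\delta)$-differentially private. It is $(T_p,p)$-complete for every $p\in(0,1]$.*

**On Published Values.** For $n=1$, the number $g+T_{1/2}$ is the true value plus symmetric truncated Laplace noise. It is published exactly when it is at least $T_{1/2}$. The mechanism thus provides noisy values as in [17], without requiring integrality or a bound on the number of new keys.

## 4. SET-VALUED CONTRIBUTIONS

Now histories are integral and nondecreasing. Call $(x,x')$ an *adjacent pair* if $x'=x$, or if $x'(t)=x(t)+\mathbf 1[t\ge t_0]$ for some $t_0$. An individual replaces $x_i$ by $x_i'$ for at most $\Delta$ keys, where each $(x_i,x_i')$ is adjacent. The times $t_0$ may differ between keys.

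Throughout this section $\varepsilon>0$ is fixed, $n\to\infty$, and

$$L=O(k),\qquad \ln\Delta+\ln^2k=o(L),\qquad \ln k=o(\Delta).\tag{5}$$

A minimizer $\gamma^*$ in (3) satisfies $\Delta H(\gamma^*)/\gamma^*\le F=O(Lk+\Delta)$. Hence

$$\gamma^*=O(\ln k)\quad\text{and}\quad F\ge Lk/\gamma^*=\Omega(Lk/\ln k).\tag{6}$$

### 4.1 Negative Results

The lower bound has three parts. We remove correlation between keys, turn privacy for $\Delta$ keys into a constraint on one key, and build a random history on which that constraint is tight.

For an integer $T$, let $\mathcal X$ be the finite set of histories with $x(n)\le T$. A *rule* is a family $P=(P_x)_{x\in\mathcal X}$ of distributions on $[n]\cup\{\infty\}$ with two properties: $P_0(\infty)=1$, and $P_x(t)=P_{x'}(t)$ whenever $x$ and $x'$ agree through time $t$.

**LEMMA 2.** *Suppose an $(\varepsilon,\delta)$-differentially private, $(T,p)$-complete mechanism exists. Then there is a random rule $P$ such that:*

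*(a) $\mathbb E\,P_x([t])\ge p$ whenever $x(t)=T$;*

*(b) $\mathbb E\,D_\varepsilon\big(\bigotimes_iP_{x_i'},\bigotimes_iP_{x_i}\big)\le\delta$ for any $\Delta$ adjacent pairs $(x_i,x_i')$ in $\mathcal X$.*

The next lemma bounds $D_\varepsilon$ for a product from below, using a test on one factor.

**LEMMA 3.** *Let $Q',Q$ be probability measures, and let $0\le u\le e^\Gamma$ satisfy $\mathbb E_{Q'}u=1$. Put $A=\mathbb E_{Q'}[u\ln u]$ and $B=1-\mathbb E_Qu$. If $\Delta B>\varepsilon$, then for every $\alpha>0$,*

$$D_\varepsilon(Q'^{\otimes\Delta},Q^{\otimes\Delta})\ge(1-e^{\varepsilon-\Delta B})^{1+1/\alpha}\exp\big(-(1+\alpha)e^{\alpha\Gamma}\Delta A\big).$$

Our hard history adds units on a shrinking time scale and occasionally pauses. A function $V$ will assign a price to admission probability according to how far in the future it lies. The sharp constant depends on choosing the pauses to match $V$ exactly.

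**LEMMA 4.** *For $\gamma>0$, let $V(y)=\gamma(e^{\gamma y}-1)/h(\gamma)$ on $[0,1]$, and $V(y)=1$ for $y>1$. Then $V(1)>1$. There is a random variable $\Xi>0$ with $\mathbb E\,\Xi=H(\gamma)/h(\gamma)$ and $\mathbb E\,e^\Xi\le2$ such that, for $0<y\le1$,*

$$\mathbb E\,V(ye^\Xi)-V(y)=y(1-y)V'(y)-\frac{h^*(e^{\gamma y}-1)}{h(\gamma)}.\tag{7}$$

A *probe* is a random triple $(x,x',\phi)$, where $(x,x')$ is an adjacent pair in $\mathcal X$ and $\phi\ge0$ is a function on $[n]\cup\{\infty\}$. For a fixed rule $P$, a probe defines

$$X=\mathbb E\sum_tP_{x'}(t)\,h^*(\phi(t)),\qquad Y=\mathbb E\sum_t\big(P_{x'}(t)-P_x(t)\big)\phi(t).$$

**LEMMA 5.** *Fix $\eta\in(0,1/100]$. Let $T=n^{o(1)}$ be an integer with $k\ln k=o(T)$, and let $n$ be large. For each $0<\gamma\le\Gamma:=(\ln k)/\eta$, put*

$$s(\gamma)=\frac{T\gamma\,\big(1-H(\gamma)/h(\gamma)\big)}{(1-5\eta)k},\qquad \kappa(\gamma)=\frac{h(\gamma)-H(\gamma)}k.$$

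*There are a probe with $1+\phi\le e^\gamma$ and a random pair $(x^*,t^*)$ with $x^*(t^*)=T$ that have the following property. Every rule with $\mathbb E\,P_{x^*}([t^*])\ge1-\eta$ satisfies*

$$s(\gamma)\,Y\ge X+\kappa(\gamma).$$

Applying Lemma 3 to mixtures of these probes yields the lower bound.

**THEOREM 3.** *Under (5), every $(\varepsilon,\delta)$-differentially private, $(T,1-1/k)$-complete mechanism has $T\ge(1-o(1))G/\varepsilon$.*

### 4.2 Thresholding with a Flat Density

We use Definition 2 again, with a different density. Given $R\ge0$ and $\sigma\ge10$, put $w=\sigma\ln(1+3L)$. On $(0,R+2w)$, let

$$f(\theta)=f_0\,e^{1-q(\theta)},\qquad q(\theta)=\exp\big(\operatorname{dist}(\theta,[w,w+R])/\sigma\big),$$

where $f_0$ is the normalizing constant.

The idea is that an individual has a large effect on a key only if $\theta$ lies within about $1/\omega$ above the smoothed value at the time of arrival. A long flat part makes this unlikely. Most of the $\Delta$ keys then leak very little.

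For the analysis, we append a fictitious time $n+1$ with $x(n+1)=x(n)$, at which $g$ ranges over all of $\mathbb R$. Every $\theta$ then corresponds to exactly one pair $(t,g)$, and the real output is a function of this pair.

**LEMMA 6.** *Let $L\ge1$, and let $P,Q$ be the laws of $(t,g)$ for an adjacent pair, in either order. There is a set $\mathcal G$ with $P(\mathcal G),Q(\mathcal G)\ge1-2\delta^2$ on which $|\ln(dP/dQ)|\le\ell_1+\ell_2$. Under $P$, the nonnegative variables $\ell_1,\ell_2$ satisfy:*

*(a) $\ell_1\le\omega$, and $\mathbb E\,h(\lambda\ell_1)\le H(\lambda(e^\omega-1))/(\omega R)$ for $\lambda>0$;*

*(b) $\ell_2\le2q(\theta)/\sigma$, and $\mathbb E\,h(\lambda\ell_2)=O(\lambda^2/(\sigma R))$ for $0<\lambda\le\sigma/4$.*

We can now state the main result of this section.

**THEOREM 4.** *Under (5), smoothed thresholding with suitable $\omega,R,\sigma$ is $(\varepsilon,\delta)$-differentially private and $(T,1)$-complete, with $T=(1+o(1))G/\varepsilon$. Consequently, for every $p\in[1-1/k,1]$, the optimal threshold is $(1+o(1))G/\varepsilon$.*

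## 5. ON THE MAGNITUDE OF THE THRESHOLDS

Theorem 2 has no hidden constants. Take $\varepsilon=0.1$, $\delta=10^{-10}$ and $\Delta=100$. The threshold (1) exceeds $27{,}730$ for a single release. The threshold (2) is about $20{,}081$ for one release, and about $27{,}681$ for two thousand releases.

For set-valued contributions, formula (3) simplifies in three regimes.

**COROLLARY 1.** *Under (5), the optimal threshold in Theorem 4 is $(1+o(1))/\varepsilon$ times*

$$\begin{cases}\Delta k,&\Delta\le L/\ln k,\\ Lk/\ln(Lk/\Delta),&L/\ln k\le\Delta=o(Lk),\\ 2\sqrt{\Delta Lk},&Lk=o(\Delta).\end{cases}$$

Dividing the budget evenly among keys is thus asymptotically optimal up to $\Delta=L/\ln k$. A long range follows in which further keys cost very little. Square-root growth begins only near $\Delta=Lk$, and (3) describes the transition.

## 6. RELATED WORK

Noisy thresholds over an unknown universe go back to Korolova et al. [14]. Gopi et al. [12] studied set-valued contributions. Truncated Laplace noise was analyzed by Geng et al. [11]. Desfontaines et al. [5] found the exactly optimal admission probabilities for one release and $\Delta=1$, and Harrison and Manurangsi [13] extended this to Rényi privacy. We do not regard the case $n=1$ of Section 3 as new.

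Continual release was introduced in [2, 9]. Cardoso and Rogers [1] and Zhang et al. [18] handle unknown universes by thresholding tree counters. For one contribution and failure probability $\beta$, Theorem 3.2 of [18] gives the threshold $O(\ln n\sqrt{L\ln(n/\beta)}/\varepsilon)$. These mechanisms also keep publishing counts after admission, which ours does not.

Two works are closest in technique. The first is the lower bound of Cohen et al. [3], who alternate between adding an event and passing to a subinterval with little halting probability. Our proof of Theorem 1 is their construction with an asymptotically lossless accounting. Lemma 5 is a randomized relative of it.

The second is Durfee's study [8] of the sparse vector technique. His Lemma 3.3 shows, in effect, that Gumbel noise produces the stopping time of Definition 2 with a logistic threshold. He also sharpens the privacy accounting for monotone queries. As we recall it, that accounting already avoids adding the two noise budgets for nested counting queries. We therefore claim neither the smoothing nor this cancellation as our own. Our contribution is the analysis for a dynamic universe and many keys, together with the matching lower bounds.

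We also borrow several standard ideas. Publishing the gap at no cost appears in Ding et al. [7]. Bounded noise with rapidly decaying tails was used by Dagan and Kur [4]. The moment calculation for Theorem 4 follows Rényi accounting [15], and Lemma 2 is a finite de Finetti argument in the style of [6].

## 7. CONCLUSION

We determined the threshold needed to admit keys over $n$ releases. For bounded total contribution the answer is tight up to an additive $O(\Delta)$. For set-valued contributions it is tight up to a factor $1+o(1)$.

Some questions remain. Section 4 is asymptotic and assumes (5). Its lower bound uses inputs with very many keys, and it concerns mechanisms that see only the query answers, as in [17]. We have not treated mechanisms that inspect which individual holds which keys, or inputs chosen in response to earlier releases.

## APPENDIX

## A. PROOFS

### A.1 Proof of Theorem 1

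Let $\eta=\rho^{1/4}$, $K=\lceil1/\eta\rceil$ and $J=\max\{1,\lfloor\log_Kn\rfloor\}$. Then $J\eta\to0$. Put $K_j=K$ for $j<J$, and $K_J=\lfloor n/K^{J-1}\rfloor$. Every $K_j$ is at most $K^2$, and $n'=\prod_jK_j$ lies in $[n/(1+\eta),n]$.

Fix an integer $m\ge0$. We maintain a history $x$, an interval $I$, and a number $Q$ such that

$$\Pr[\text{admission in }I]+\rho\le Q.$$

Start with $x=0$, $I=[n']$ and $Q=\rho$. Repeat the following until $m$ additions have been made.

- If $Q\ge\eta$ and fewer than $J$ splits have been made, perform the next split, say the $j$-th. Divide $I$ into $K_j$ equal intervals and keep one with the least admission probability. Multiply $Q$ by $(1+4\eta)/K_j$. The invariant is preserved because $K_j\rho/Q\le K^2\eta^3\le4\eta$.
- Otherwise, add $\Delta$ to $x$ from time $\min I$ onward and multiply $Q$ by $e^\varepsilon$. The invariant is preserved by Fact 1.

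Until the $J$-th split we have $Q<e^\varepsilon\eta$. Each split therefore raises the probability of admission before $\min I$ by at most $e^\varepsilon\eta$. Additions do not change that probability, because the mechanism is online.

At the end, $t=\min I$ satisfies $x(t)=m\Delta$. Whether or not all splits were made,

$$\Pr[\text{admission by }t]\le Je^\varepsilon\eta+\frac{\rho e^{\varepsilon m}(1+4\eta)^J}{n'}=o(1)+(1+o(1))\frac{\rho e^{\varepsilon m}}n.$$

For $p\le1/2$, take $m=\lceil T/\Delta\rceil$. Then $\varepsilon m\ge\ln(np/\rho)-o(1)=\varepsilon T_p/\Delta-o(1)$, as required.

For $p>1/2$, take $m=\lfloor\varepsilon^{-1}\ln(n/(2\rho))\rfloor$. The key is still not admitted at time $t$ with probability at least $1/2-o(1)$, so $T>m\Delta$. Make $m_1=\lceil T/\Delta\rceil-m$ further additions at time $t$. Fact 1 gives $1/2-o(1)\le e^{\varepsilon m_1}(1-p+\rho)$. Therefore

$$\varepsilon\lceil T/\Delta\rceil\ge\ln\frac n{4\rho(1-p+\rho)}-\varepsilon-o(1)=\frac{\varepsilon T_p}\Delta-\varepsilon-o(1).\qquad\square$$

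### A.2 Proof of Lemma 1

Let $\lambda_t=e^{\omega d(t)}$ and $\lambda=\lambda_n$. Primes refer to $x+d$. Since $d$ is nondecreasing, $W\le W'\le\lambda_tW$ at every point $(t,g)$. The output densities are

$$p(t,g)=r(W)\frac\omega ne^{\omega(x(t)-g)},\qquad p'(t,g)=\lambda_t\,r(W')\frac\omega ne^{\omega(x(t)-g)}.$$

Non-admission has probability $P(\infty)=\Pr[U>W(n,0)]$. The bounds $r(u)\le\rho$ and $r(u)\le\rho M^2/u^2$ show that each of the events $U\le\lambda$ and $U>M^2/\lambda$ has probability at most $\rho(\lambda-1)$.

If $W'>\lambda$, then $W>1$. Since $r$ is nonincreasing on $[1,\infty)$, this gives $p'\le\lambda p$. Also $P'(\infty)\le P(\infty)$. Hence $P'(S)\le\lambda P(S)+\rho(\lambda-1)$.

If $W\le M^2/\lambda$, then $r(W')\ge\lambda_t^{-2}r(W)$, so $p\le\lambda p'$. Similarly, $r(u)\le\lambda^2r(\lambda u)$ for $u\le M^2/\lambda$, so

$$\Pr[W(n,0)<U\le M^2/\lambda]\le\lambda\Pr[U>\lambda W(n,0)]\le\lambda P'(\infty).$$

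Only the event $U>M^2/\lambda$ remains. Hence $P(S)\le\lambda P'(S)+\rho(\lambda-1)$. Adding $\rho$ to both inequalities proves the lemma. □

### A.3 Proof of Theorem 2

For neighboring inputs, write $x_i'-x_i=d_i^+-d_i^-$, where $d_i^+$ and $d_i^-$ accumulate the positive and negative parts of the increments. Then $\sum_i(d_i^+(n)+d_i^-(n))\le\Delta$.

Change one key at a time, passing from $x_i$ to $x_i+d_i^+=x_i'+d_i^-$ and then to $x_i'$. At each step, Lemma 1 holds for the joint output: condition on the outputs of the other keys and average. The factors multiply to at most $e^{\omega\Delta}=e^\varepsilon$, so Fact 1 gives privacy.

Completeness follows from (4), since $u_p$ is the $p$-quantile of $U$. □

### A.4 Proof of Lemma 2

Give $N$ fixed keys independent uniform histories $X_1,\dots,X_N\in\mathcal X$. Permute these keys uniformly at random, run the mechanism, and undo the permutation. This preserves all assumptions on the mechanism. If $O_i$ is the admission time of key $i$, the pairs $(X_i,O_i)$ are exchangeable. Put

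$$\hat P_x(t)=\frac{|\mathcal X|}N\,\#\{i:X_i=x,\ O_i=t\}.$$

Along a subsequence $N\to\infty$, this bounded array converges in law to an array $P$. By the law of large numbers, each $P_x$ is a probability vector.

Given $\hat P$, the first $\Delta$ pairs are a sample without replacement from the empirical distribution. Also, any specified values of $X_1,\dots,X_\Delta$ have probability $|\mathcal X|^{-\Delta}$. So for every bounded $\psi$ that is continuous in its first argument,

$$\mathbb E\big[\psi(\hat P,O_1,\dots,O_\Delta)\mid X_i=x_i,\ i\le\Delta\big]\to\mathbb E\sum_{\mathbf t}\psi(P,\mathbf t)\prod_{i\le\Delta}P_{x_i}(t_i).\tag{8}$$

Taking $\psi$ to depend only on $O_1$ gives (a). It also gives $P_0(\infty)=1$ almost surely.

Suppose $x$ and $x'$ agree through time $t$. Condition on all inputs and outputs through time $t$. Since the mechanism is online, the continuations of the histories remain independent and uniform. Thus $\hat P_x(t)-\hat P_{x'}(t)$ is a sum of at most $N$ independent centered terms of size $O(1/N)$. It tends to zero in probability, so $P$ is almost surely a rule.

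Omitting the first $\Delta$ keys changes $\hat P$ by $O(1/N)$, and so does not affect (8). After this omission, $\psi$ is a function of the output and the other histories only. Privacy and (8) then give, for $0\le\psi\le1$,

$$\mathbb E\sum_{\mathbf t}\psi(P,\mathbf t)\Big(\prod_iP_{x_i'}(t_i)-e^\varepsilon\prod_iP_{x_i}(t_i)\Big)\le\delta.$$

Let $\psi$ increase to the indicator that the parenthesis is positive. This proves (b). □

### A.5 Proof of Lemma 3

Let $\xi$ be the positive part of $Q'^{\otimes\Delta}-e^\varepsilon Q^{\otimes\Delta}$, and let $D$ be its mass. Note that $\xi\le Q'^{\otimes\Delta}$. By Hölder's inequality,

$$1-e^{\varepsilon-\Delta B}\le1-e^\varepsilon(1-B)^\Delta\le\int u^{\otimes\Delta}\,d\xi\le D^{\frac\alpha{1+\alpha}}\big(\mathbb E_{Q'}u^{1+\alpha}\big)^{\frac\Delta{1+\alpha}}.$$

Comparing second derivatives on $(0,e^\Gamma]$ shows that

$$u^{1+\alpha}\le1+(1+\alpha)(u-1)+\alpha(1+\alpha)e^{\alpha\Gamma}(u\ln u-u+1).$$

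Hence $\mathbb E_{Q'}u^{1+\alpha}\le\exp\big(\alpha(1+\alpha)e^{\alpha\Gamma}A\big)$. Substitute this bound and raise both sides to the power $1+1/\alpha$. □

### A.6 Proof of Lemma 4

Write $h=h(\gamma)$ and $c=V(1)$, and let $\Psi(y)$ be the right side of (7). Derivatives at $1$ are taken from the left. With $\partial=y\,\frac d{dy}$, direct calculation gives

$$\gamma\Psi=-\partial^2V+\gamma\,\partial V+V,\qquad V'(1)=\gamma c+\gamma^2/h=\gamma(c-1)+c,$$

$$\Psi(1)=1-c,\qquad\int_0^1V=1.$$

Since $V$ is strictly increasing on $[0,1]$, the last identity shows that $c>1$.

We solve (7) by transforms. Put $\hat u(\lambda)=\int_0^1y^{\lambda-1}u(y)\,dy$ and $\mu(\lambda)=1-\lambda\hat V(\lambda)$. Using $\widehat{\partial u}=u(1)-\lambda\hat u$, we get

$$\gamma\hat\Psi=\frac{(1-\lambda)(1-(c-1)\lambda)}\lambda+\mu\cdot\Big(\lambda+\gamma-\frac1\lambda\Big).$$

On $[0,1]$ we have $V=\sum_{j\ge1}v_jy^j$, with $v_j>0$ and $\sum_jv_j/(j+1)=1$. Therefore

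$$\mu=\sum_jv_j\Big(\frac1{j+1}-\frac\lambda{\lambda+j}\Big)=(1-\lambda)S,\qquad S(\lambda)=\sum_j\frac{jv_j}{j+1}\cdot\frac1{\lambda+j}.$$

Here $S(0)=1$ and $\sum_jjv_j/(j+1)=c-1$. Thus $\gamma\hat\Psi=\mu N$, where by Fact 3

$$N(\lambda)=\frac{1-(c-1)\lambda}{\lambda S(\lambda)}+\lambda+\gamma-\frac1\lambda=C_0+\int\frac{1-(c-1)\lambda}{\lambda+\beta}\,\zeta(d\beta)$$

and $C_0=\gamma+\frac1{c-1}-(c-1)$.

As $\lambda\to\infty$, both $\lambda\hat\Psi$ and $\mu$ tend to $1-c\ne0$. So $\lambda N\to\gamma$, and in particular $N\to0$. By monotone convergence, $\zeta$ has total mass $C_0/(c-1)$. It follows that

$$N(\lambda)=\int\frac{1+(c-1)\beta}{\lambda+\beta}\,\zeta(d\beta)=\gamma\int\frac{\pi(d\beta)}{\lambda+\beta}$$

for a positive measure $\pi$. Since $\lambda N\to\gamma$, this $\pi$ is a probability measure.

Let $\Xi$ be exponential with a random rate $\beta\sim\pi$. Then

$$\hat\Psi(\lambda)=\mu(\lambda)\,\frac{1-\mathbb E\,e^{-\lambda\Xi}}\lambda.\tag{9}$$

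The function $V-1$ vanishes beyond $1$ and has transform $-\mu/\lambda$. So the right side of (9) is the transform of the left side of (7). Both sides of (7) are bounded and continuous on $(0,1]$, because $\Xi$ has a density. Uniqueness of the Laplace transform proves (7).

Letting $\lambda\to0$ in (9) gives

$$\mathbb E\,\Xi=\hat\Psi(0)=\frac{-V'(1)+\gamma c+\hat V(0)}\gamma=\frac{-\gamma+(H(\gamma)+\gamma)}h=\frac{H(\gamma)}h.$$

Finally, (7) shows that $\mathbb E\,V(ye^\Xi)/y\to2V'(0)$ as $y\to0$. Fatou's lemma gives $\mathbb E\,e^\Xi\le2$. □

### A.7 Proof of Lemma 5

We drop the argument $\gamma$ from $h,H,s,\kappa$. Put $\omega=\gamma/s$. By Fact 2, $\omega\le2k/T$, so $(1+\gamma)\omega\to0$. All estimates below are uniform in $\gamma\le\Gamma$.

*The construction.* The state consists of a history $x$, a real time $a$, and a scale $\tau$. Initially $x=0$, $a=1$ and $\tau=n^{1-\eta}$. For $t\in[n]$ with $t\ge a$, define

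$$y(t)=\frac\tau{\tau+t-a},\qquad v(t)=V(y(t)),\qquad\phi(t)=e^{\gamma y(t)}-1.$$

For $t<a$, put $v(t)=1$ and $\phi(t)=0$. Put $v(\infty)=\phi(\infty)=0$. There are $T$ rounds, each with two steps.

1. Let $x'(t)=x(t)+\mathbf 1[t\ge a]$. Record $(x,x',\phi)$, and replace $x$ by $x'$.
2. With probability $\omega$, *pause*: draw a fresh $\Xi$ from Lemma 4 and replace $(a,\tau)$ by $(a+(e^\Xi-1)\tau,\ e^\Xi\tau)$. Otherwise *shrink*: replace $\tau$ by $e^{-(1+\eta)\omega}\tau$.

The probe is the record of a uniformly random round.

*The potential.* Fix a rule, and let $\Phi=\sum_tP_x(t)v(t)$. Initially $\Phi=0$. Step 1 does not change $P_x(t)$ for $t<a$, so it changes $\Phi$ by

$$\frac\gamma h\sum_t\big(P_{x'}(t)-P_x(t)\big)\phi(t).$$

For step 2, fix a finite $t\ge a$. A pause changes $v(t)$ to $V(ye^\Xi)$, since $t$ precedes the new $a$ exactly when $ye^\Xi>1$.

A shrink moves $y$ along the flow $\dot y=-y(1-y)$ for time $(1+\eta)\omega$. For $y<1$, the logarithm of $y(1-y)V'(y)$ has derivative at least $-(1+\gamma)$ along this flow. Hence a shrink lowers $v(t)$ by at least

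$$(1+\eta)\omega\,e^{-(1+\gamma)(1+\eta)\omega}\,y(1-y)V'(y)\ge\frac\omega{1-\omega}\,y(1-y)V'(y).$$

This bound is trivial for $y=1$. By (7), the expected change of $v(t)$ in step 2 is at most $-(\omega/h)\,h^*(\phi(t))$. The same holds for $t<a$ and $t=\infty$, where both sides vanish. Summing over the rounds gives

$$\mathbb E\,\Phi_{\rm final}\le\frac{T\gamma}h\Big(Y-\frac Xs\Big).\tag{10}$$

*The final state.* In each round, $\tau$ is multiplied by an independent factor with mean at most $2\omega+(1-\omega)e^{-(1+\eta)\omega}\le1$. The conditional expected increase of $a$ is at most $\omega\tau$. Thus $\mathbb E\,a_{\rm final}\le1+\omega Tn^{1-\eta}=o(n)$.

Next, $\ln\tau_{\rm final}$ has mean at least

$$(1-\eta)k-\omega T(1-H/h)-\eta\omega T\ge2\eta k.$$

Its variance is $O(\omega T)=O(k)$, because $\mathbb E\,\Xi^2\le4$. So with probability $1-o(1)$, the final state has $a\le n$ and $\tau\ge n^\eta$. Let $(x^*,t^*)$ be the final $(x,\lceil a\rceil)$ conditioned on this event. Then $x^*(t^*)=T$.

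On this event, $v(t)=1$ for $t<t^*$. Also $v(t^*)\ge V(\tau/(\tau+1))\ge1-o(1)$, because $V(1)>1$ and $(\ln V)'\le\gamma+1/y$. For a rule as in the lemma, it follows that

$$\mathbb E\,\Phi_{\rm final}\ge(1-o(1))(1-\eta)\ge1-5\eta.$$

Now (10) gives $sY-X\ge(1-5\eta)sh/(T\gamma)=\kappa$. □

### A.8 Proof of Theorem 3

Fix $\eta\in(0,1/100]$ and let $T=\lfloor(1-20\eta)G/\varepsilon\rfloor$. Suppose that a private $(T,1-1/k)$-complete mechanism exists for arbitrarily large $n$. By (5) and (6), Lemma 5 applies. Put $\Lambda(\gamma)=\ln(1+\kappa(\gamma))$.

*Step 1: two inequalities.* We claim that, for large $n$,

$$L+\Delta\Lambda(\gamma)\ge(1+13\eta)\varepsilon s(\gamma)\quad(0<\gamma\le\Gamma),\qquad\Delta\Lambda(\Gamma)\ge(1+13\eta)\varepsilon s(\Gamma).\tag{11}$$

Let $\vartheta=H/h$. We have $\varepsilon s\le(1-15\eta)G\gamma(1-\vartheta)/k$. It therefore suffices to bound each left side below by $(1-2\eta)G\gamma(1-\vartheta)/k$. By Cauchy–Schwarz,

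$$\gamma G\le\big(\sqrt{Lk}+\sqrt{\Delta H}\big)^2\le\frac{Lk}{1-\vartheta}+\frac{\Delta H}\vartheta=\frac{k(L+\Delta\kappa)}{1-\vartheta}.$$

Define $\gamma_0$ by $\kappa(\gamma_0)=\eta$, so that $\gamma_0\ge\ln(\eta k)$. For $\gamma\le\gamma_0$ we have $\Lambda\ge(1-\eta)\kappa$. The desired bound follows, even with $1-\eta$ in place of $1-2\eta$.

For $\gamma\ge\gamma_0$, Fact 2 gives $\Lambda(\gamma)\ge\gamma-1-\ln k$. Hence $\Lambda(\gamma)-\Lambda(\gamma_0)\ge\max\{0,\gamma-\gamma_0-C\}$, where $C=2+\ln(1/\eta)$. Since $\Delta\ge G/k$ and $\vartheta(\gamma_0)\to0$,

$$L+\Delta\Lambda(\gamma)\ge\frac Gk\big((1-\eta-o(1))\gamma_0+\gamma-\gamma_0-C\big)\ge(1-2\eta)\frac{G\gamma}k.$$

Finally, $\Delta\Lambda(\Gamma)\ge(G/k)(\Gamma-1-\ln k)\ge(1-2\eta)G\Gamma/k$. This proves (11).

*Step 2: choosing probes and a rule.* The function $s$ is continuous and tends to $0$ at $0$. So we can choose $\gamma_1,\dots,\gamma_J\in(0,\Gamma]$, with $\gamma_J=\Gamma$ and $J=O(\ln(\Delta k))$, such that $s_j=s(\gamma_j)$ satisfies

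$$s_{j+1}=(1+\eta)s_j,\qquad s_1\le L/(2\varepsilon).$$

Let probe $j$ be the probe of Lemma 5 for $\gamma_j$, and put $\Lambda_j=\Lambda(\gamma_j)$. Let probe $0$ have $x=x'=0$ and $\phi=0$, and put $s_0=s_1/(1+\eta)$ and $\Lambda_0=0$. The first inequality of (11) then holds for index $0$ too.

Consider the mixtures of two consecutive probes whose weights are multiples of $1/\Delta$. There are at most $J(\Delta+1)$ of them. Given a rule $P$ and a mixture, let $Q'$ be the law of $(j,x,x',\phi,t)$ with $t\sim P_{x'}$. Define $Q$ in the same way, with $t\sim P_x$.

For the random rule of Lemma 2, part (b) gives $\mathbb E\,D_\varepsilon(Q'^{\otimes\Delta},Q^{\otimes\Delta})\le\delta$ for each mixture. By part (a) and Markov's inequality, the hypothesis on the rule in Lemma 5 fails for a given $j$ with probability at most $1/(\eta k)$. Since $J=o(k)$, we can fix one rule that meets all $J$ hypotheses and satisfies, for every mixture,

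$$D_\varepsilon(Q'^{\otimes\Delta},Q^{\otimes\Delta})\le2J(\Delta+1)\delta=e^{-(1-o(1))L}.\tag{12}$$

*Step 3: the tests.* On probe $j$, put $u=(1+\phi(t))/Z$, where $Z=1+\mathbb E_{Q'}\phi(t)$ is computed for that probe. Then $u\le e^\Gamma$. The quantities of Lemma 3 are

$$A_j=\frac{X+Z-1}Z-\ln Z\in[0,\Gamma],\qquad B_j=\frac YZ.$$

Lemma 5 and the inequality $z-1\ge\ln z$ give

$$s_jB_j\ge A_j+\ln Z-1+\frac{1+\kappa(\gamma_j)}Z\ge A_j+\Lambda_j\ge0.\tag{13}$$

For $j=0$ we have $A_0=B_0=\Lambda_0=0$. For a mixture, $A$ and $B$ are the corresponding averages.

No mixture can satisfy both

$$\Delta A\le(1-\eta)L\quad\text{and}\quad\Delta B\ge(1+\eta)\varepsilon.\tag{14}$$

Indeed, Lemma 3 with $\alpha=\eta/(3\Gamma)$ would then give $D_\varepsilon\ge\exp\big(-O(\ln k)-(1-\eta^2)L\big)$, contradicting (12).

*Step 4: the contradiction.* If $\Delta A_J\le(1-\eta)L$, then probe $J$ satisfies (14), by (11) and (13).

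Otherwise, pick $j$ with $\Delta A_j\le(1-\eta)L<\Delta A_{j+1}$. Changing the mixing weight by $1/\Delta$ changes $\Delta A$ by at most $\Gamma\le\eta L$. So some mixture of probes $j$ and $j+1$ has $(1-2\eta)L\le\Delta A\le(1-\eta)L$. Let $\bar\Lambda$ be the corresponding average of $\Lambda_j$ and $\Lambda_{j+1}$. By (13) and (11),

$$s_{j+1}\Delta B\ge\Delta A+\Delta\bar\Lambda\ge(1-2\eta)(L+\Delta\bar\Lambda)\ge(1-2\eta)(1+13\eta)\varepsilon s_j\ge(1+\eta)\varepsilon s_{j+1}.$$

This mixture satisfies (14), a contradiction. Since $\eta$ was arbitrary, the theorem follows. □

### A.9 Proof of Lemma 6

The case $x'=x$ is trivial, so let $x'(t)=x(t)+\mathbf 1[t\ge t_0]$. At a point $(t,g)$, put $z=\omega^{-1}\ln W$ and $z'=\omega^{-1}\ln W'$. Then $0\le z'-z\le1$. The threshold $\theta$ equals $z$ under one law and $z'$ under the other.

Let $\mathcal G$ be the set where both $z$ and $z'$ lie in $(0,R+2w)$. Outside $\mathcal G$, the threshold is within distance $1$ of an endpoint. There $q\ge(1+3L)e^{-1/\sigma}\ge1+2L$. We also have $f_0\le1/R$, and $f_0\le1$ because $q\le2$ on a set of length at least $2\sigma\ln2$. So each law gives the complement of $\mathcal G$ mass at most $2\delta^2$.

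The density of $(t,g)$ for $x$ is $f(z)e^{\omega(x(t)-g)}/(nW)$. On $\mathcal G$, the ratio of the two densities is therefore $e^{\ell_1}f(z')/f(z)$, where $\ell_1=0$ for $t<t_0$. For $t\ge t_0$,

$$e^{\ell_1}=\frac{e^\omega W}{W'}=1+(e^\omega-1)\frac{W_0}{W'},\qquad W_0=\frac1n\sum_{j=1}^{t_0-1}e^{\omega x(j)}.$$

Thus $0\le\ell_1\le\omega$. Under either law, $\ell_1$ vanishes unless $e^{\omega\theta}>W_0$, and $\ell_1\le(e^\omega-1)W_0e^{-\omega\theta}$. Bound $f$ by $1/R$ and substitute $v=\lambda(e^\omega-1)W_0e^{-\omega\theta}$. This proves (a).

Let $\ell_2=|q(z')-q(z)|$ on $\mathcal G$, and $\ell_2=0$ elsewhere. Since $\ln q$ is $(1/\sigma)$-Lipschitz, $\ell_2\le2q(\theta)/\sigma$. Moreover, $\ell_2=0$ when $\theta\in[w+1,w+R-1]$. Hence

$$\mathbb E\,h(\lambda\ell_2)\le\frac2R\,h\Big(\frac{2\lambda}\sigma\Big)+\frac{2\sigma}R\int_1^\infty e^{1-q}\,h\Big(\frac{2\lambda q}\sigma\Big)\frac{dq}q.$$

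The bound $h(v)\le v^2e^v/2$ for $v\ge0$, together with $2\lambda/\sigma\le1/2$, proves (b). □

### A.10 Proof of Theorem 4

By (4), the mechanism is $(T,1)$-complete for $T=k/\omega+R+2w$. Fix two neighboring inputs, in either order. Let $\mathcal E$ be the event that some changed key has its output outside its set $\mathcal G$, or that the total log-likelihood ratio exceeds $\varepsilon$. For privacy it suffices that $\Pr[\mathcal E]\le\delta$ under the first input.

Fix a small $\eta>0$. We give one choice of parameters for each term of $G$.

*The term $\Delta k$.* Take $\omega=(1-\eta)\varepsilon/\Delta$, $R=0$ and $\sigma=8(\Delta+L)/(\eta\varepsilon)$. The terms $\ell_1$ sum to at most $(1-\eta)\varepsilon$.

The variable $q(\theta)-1$ has density proportional to $e^{-v}/(1+v)$ on $[0,3L]$. It is stochastically smaller than a standard exponential, so $\mathbb E\,e^{q/2}\le e^2$. By Markov's inequality, the values of $q$ for the changed keys sum to at most $4(\Delta+L)$, except with probability $\delta^2$. In that case the terms $\ell_2$ sum to at most $\eta\varepsilon$.

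Thus $\Pr[\mathcal E]\le(2\Delta+1)\delta^2\le\delta$. By (5),

$$T=\frac{\Delta k}{(1-\eta)\varepsilon}+O\big((\Delta+L)\ln k\big)=(1+o(1))\frac{\Delta k}{(1-\eta)\varepsilon}.$$

*The term $F$.* Let $\gamma=\gamma^*$, $H=H(\gamma)$ and $m=\sqrt{\Delta HL/k}$. Take

$$s=\frac{L+m+1}\varepsilon,\qquad e^\omega-1=\frac{(1-\eta)\gamma}s,\qquad R=\frac{(1+\eta)\Delta H}{\omega m},\qquad\sigma=\frac{sk}{\gamma\ln^2k}.$$

By (5) and (6), we have $s\to\infty$, $\gamma/s\to0$, $s/\sigma\to0$ and $\Delta s\delta\to0$.

For one key, let $\ell=\ln(dP/dQ)$. We use the identity

$$e^{s\ell}=1+s(1-e^{-\ell})+h(s\ell)+s\,h(-\ell).$$

Here $\mathbb E_P[1-e^{-\ell};\mathcal G]=P(\mathcal G)-Q(\mathcal G)\le2\delta^2$. By the series for $h$ and convexity,

$$h(s\ell)+s\,h(-\ell)\le\Big(1+\frac1s\Big)h(s|\ell|)\le\Big(1+\frac1s\Big)\Big(h\Big(\frac{s\ell_1}{1-\eta}\Big)+h\Big(\frac{s\ell_2}\eta\Big)\Big).$$

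By Lemma 6, the last two terms have expectations at most $H/(\omega R)$ and $O(s^2/(\sigma R))$. Since $H/\omega\ge\gamma s/4$, the second bound is $O(\ln^2k/k)$ times the first. So for large $n$,

$$\mathbb E_P[e^{s\ell};\mathcal G]\le1+2s\delta^2+\frac{(1+\eta)H}{\omega R}=1+2s\delta^2+\frac m\Delta.$$

Independence of the keys and Markov's inequality give

$$\Pr[\mathcal E]\le2\Delta\delta^2+\exp(-s\varepsilon+m+2\Delta s\delta^2)=(e^{-1}+o(1))\delta\le\delta.$$

Finally, $w=o(sk/\gamma)$, so

$$T\le(1+O(\eta)+o(1))\frac{(L+m)(k+\Delta H/m)}{\varepsilon\gamma}=(1+O(\eta)+o(1))\frac F\varepsilon.$$

Use the better of the two choices and let $\eta\to0$ slowly. Optimality follows from Theorem 3. □

### A.11 Proof of Corollary 1

Let $z=Lk/\Delta$. Suppose first that $z\to0$. The bound $H\ge\gamma^2/4$ gives $F\ge2\sqrt{\Delta Lk}$, and the choice $\gamma=2\sqrt z$ attains this up to a factor $1+o(1)$. This value is $o(\Delta k)$.

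Now suppose that $z\to\infty$. The choice $\gamma=\ln z-\ln\ln z$ gives $F\le(1+o(1))Lk/\ln z$. Conversely, fix $\eta>0$. For $\gamma\le(1+\eta)\ln z$, the expression in (3) is at least $Lk/((1+\eta)\ln z)$. For larger $\gamma$, it is at least $\Delta H(\gamma)/\gamma\ge Lk$. Hence $F=(1+o(1))Lk/\ln z$.

It follows that $F/(\Delta k)=(1+o(1))\,z/(k\ln z)$. This ratio is at least $1-o(1)$ when $z\ge k\ln k$, and at most $1+o(1)$ when $z\le k\ln k$. These are the first two regimes. □
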